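# Rigidity of Stable Collaborative Estimation by Two Agents and a Memoryless Fusion Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents fit the residual of a shared model in their own reproducing kernel Hilbert spaces (RKHS). They upload the corrections to a fusion center that stores only the current model. We ask which fusion centers are stable for every noise-free data sequence, when the step sizes vanish but are not summable and agents may be idle. Under positivity and nondegeneracy assumptions on the corrections, we answer this for two classes.

The first class consists of linear fusion rules with continuous kernels, in infinite dimension or in finite dimension at least four. Either the agents run the least mean squares algorithm with one common kernel, up to input-dependent step sizes, or the estimates diverge on a sequence with finitely many distinct inputs.

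The second class consists of smooth fusion rules for an analytic model with at least six parameters and linearly independent parameter derivatives. Every true parameter is Lyapunov stable if and only if, in suitable local coordinates, each data point imposes a linear equation on the parameter and the rule is mirror descent to first order. Thus linearity in the parameters is necessary for stability in this class. In particular, no such rule is stable on an open set of parameters of a one-hidden-layer tanh network with two or more units.

## 1. Introduction

### 1.1 Motivation and Related Work

Raghavan and Johansson [1], building on [2], study two agents that estimate a function in different RKHS and exchange only models through a fusion center. They bound the estimation operators and deduce that a subsequence of the estimates converges. Their theorem concerns finite dimensional spaces and "valid" data sequences, whose embedded data points are square summable. They leave open the infinite dimensional case and the question of whether the agents can learn from each other. Their premise that the right features are unknown raises a further question: can the features be learned as well? We admit every noise-free data sequence and ask which fusion rules and which model classes remain stable.

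Sufficient conditions are classical. The least mean squares (LMS) algorithm and mirror descent are stable for all inputs when the model is linear in its parameters [3, 4]. Adaptive control extends such arguments to monotone parametrizations, including generalized linear models [5, 6].

The negative results known to us concern particular algorithms or models. Afonin and Karimireddy [7] show that natural distillation protocols between kernel agents degrade. Sethares [8], Rupp [9] and Dallinger [10] study divergence of finite dimensional adaptive filters whose update direction differs from the regressor. Schliserman et al. [11] exhibit catastrophic forgetting in homogeneous networks.

Three lines of work are closer to ours.

- The local Blaschke–Kakutani theorem [12] describes norms that admit contractive projections onto an open set of subspaces. Our hyperplanes may form only a continuous curve, in a space of infinite dimension.
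- Li et al. [13] and Barakat et al. [14] relate gradient descent on reparametrized models to mirror descent. There, the underlying linear coordinates are given. We must prove that they exist.
- The preprint [15] shows that exact invariance to the order of the data forces an exponential family. We require only stability, which also holds for order-dependent algorithms such as LMS.

### 1.2 Objective and Contributions

The objective is a converse to the classical sufficient conditions. We consider fusion centers that store only the current model and leave it unchanged when no correction is uploaded. The contributions are as follows.

(i) We characterize the consistent linear fusion centers (Theorem 4.4). We assume that a correction reduces the error at its own input. We also assume either irreducibility and locally infinite rank, or unique continuation in finite dimension at least four. Consistency then forces a single positive semidefinite kernel shared by both agents, even when their input domains are disjoint.

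(ii) We characterize the stable smooth fusion centers together with their model classes (Theorem 5.5). The model is analytic, with at least six linearly independent parameter derivatives. The corrections satisfy the same positivity condition and a spanning condition. Stability then holds exactly when, in local coordinates $\xi$,
$$f(\theta,x)=y\iff \Phi(x,y)^{T}\xi(\theta)=c(x,y),$$
and the rule is mirror descent in $\xi$ to first order. No gradient structure is assumed, and scalar inputs suffice.

(iii) We give consequences for standard models (Section 6). Adding the corrections of two Gaussian agents with different bandwidths is never consistent. For a one-hidden-layer tanh network with at least two units, every rule covered by (ii) has a dense set of unstable true parameters.

The new content is necessity, since sufficiency follows from the arguments of [3, 4]. Several ideas are borrowed. Detecting asymmetry by cycles of improvements goes back to Ville cycles in consumer theory [16], and we use Kolmogorov's cycle criterion for reversibility. Deriving integrability from inaccessibility is Carathéodory's principle [17]. The curvature computation in Lemma 5.4 is related to that of Henmi and Kobayashi [18].

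### 1.3 Outline

Section 2 formulates the problems, and Section 3 replaces the algorithm by flows and operators. Sections 4 and 5 treat linear and smooth fusion centers. Section 6 gives examples and Section 7 concludes. The Appendix proves three auxiliary propositions.

## 2. Problem Formulation

### 2.1 The Estimation Problem

Let $\mathcal X\subset\mathbb R^d$ be open and connected. Agent $i\in\{1,2\}$ has an RKHS $H^i$ with continuous kernel $K^i$. Its input domain $\mathcal X^i\subset\mathcal X$ is a finite union of compact convex sets, each with nonempty interior. A *site* is a pair $s=(i,x)$ with $x\in\mathcal X^i$. The sites form the compact, locally connected space $\mathcal S=\mathcal X^1\sqcup\mathcal X^2$. For a function $h$ of the input, we write $\delta_s h=h(s)=h(x)$.

The fusion center stores a parameter $\theta_n$, which defines the model $f(\theta_n,\cdot)$. We fix positive numbers $\varrho_n$ with
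$$\varrho_n\to\infty,\qquad \sum_n 1/\varrho_n=\infty .$$
At iteration $n$, each agent is either idle or receives an output $y^i_n$ at a site $s^i_n=(i,x^i_n)$. An idle agent uploads $u^i_n=0$. An active agent computes $\Delta^i_n=y^i_n-f(\theta_{n-1},x^i_n)$ and uploads
$$u^i_n=\operatorname*{arg\,min}_{u\in H^i}\ \big(\Delta^i_n-u(x^i_n)\big)^2+\varrho_n\|u\|^2_{H^i}=\gamma^i_n\Delta^i_nK^i(\cdot,x^i_n),$$
where $\gamma^i_n=1/(\varrho_n+K^i(x^i_n,x^i_n))$. This is the local problem of [1], written for the increment. The center sets
$$\theta_n=F(\theta_{n-1},u^1_n,u^2_n),\qquad\text{where } F(\theta,0,0)=\theta .$$
The data are *exact* for $\theta^*$ if $y^i_n=f(\theta^*,x^i_n)$ for all samples.

**Linear fusion centers.** The parameter is the function $f\in C(\mathcal X^1\cup\mathcal X^2)$ itself, and $F=f+U^1u^1+U^2u^2$. The operators $U^i:H^i\to C(\mathcal X^1\cup\mathcal X^2)$ are bounded and linear. For $s=(i,x)$, put
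$$b_s=U^iK^i(\cdot,x),\qquad G(z,s)=b_s(z),\qquad V=\operatorname{span}\{b_s:s\in\mathcal S\}.$$
The *update kernel* $G$ is continuous on $\mathcal S\times\mathcal S$.

**Smooth fusion centers.** The parameter lies in an open set $\Theta\subset\mathbb R^m$, and $f$ is real analytic on $\Theta\times\mathcal X$. The map $F$ is $C^\infty$ near $\Theta\times\{0\}\times\{0\}$. Put
$$f_x=f(\cdot,x),\qquad b_s(\theta)=D_{u^i}F(\theta,0,0)K^i(\cdot,x),\qquad G_\theta(z,s)=df_z(\theta)\,b_s(\theta).$$
Locally uniformly, with sums over the active agents,
$$\theta_n=\theta_{n-1}+\sum_i\gamma^i_n\Delta^i_n\,b_{s^i_n}(\theta_{n-1})+O\Big(\sum_i|\gamma^i_n\Delta^i_n|^2\Big).\tag{1}$$

**Remark 1.** The condition $F(\theta,0,0)=\theta$ says that exact data leave the true model fixed. The algorithm ColEst2L of [1] need not have this property, and we make no claim about it.

### 2.2 The Analysis Problems

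**Definition 1.** A linear fusion center is *consistent* if, for all $f_0,f^*\in V$ and every exact data sequence, $(f_n)$ has a uniformly convergent subsequence.

This follows the subsequence notion of [1], without requiring a common subsequence.

**Definition 2.** For a smooth fusion center, $\theta^*$ is *stable* if for every $\epsilon>0$ there are $\delta>0$ and $N$ with the following property. For every exact data sequence, the iteration started at any time $n_0\ge N$ within distance $\delta$ of $\theta^*$ is well defined and stays within distance $\epsilon$ of $\theta^*$.

We call $G$ *irreducible* if any ordered pair of sites is joined by a chain $z_1,\dots,z_k$ with all $G(z_j,z_{j+1})\ne0$.

**Assumption 1** (always in force). $G(s,s)>0$ for all $s$. In the smooth case, $G_\theta(s,s)>0$ for all $\theta$ and $s$.

**Assumption 2** (linear, infinite dimension). $G$ is irreducible. For every nonempty open $O\subset\mathcal S$, both $\{b_s:s\in O\}$ and $\{\delta_s|_V:s\in O\}$ span infinite dimensional spaces.

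**Assumption 3** (linear, finite dimension). We have $4\le\dim V<\infty$, and no nonzero function in $V$ vanishes on a nonempty open subset of $\mathcal S$. For each $i$, the span of $\{b_s:s\in O\}$ is the same for all nonempty open $O\subset\mathcal X^i$.

**Assumption 4** (smooth). We have $m\ge6$, and the following hold for every $\theta$.

- The functions $\partial f(\theta,\cdot)/\partial\theta_a$, $a=1,\dots,m$, are linearly independent.
- The vectors $b_s(\theta)$, $s\in\mathcal S$, span $\mathbb R^m$.
- For each $i$, the span of $\{b_s(\theta):s\in O\}$ is the same for all nonempty open $O\subset\mathcal X^i$.

The last condition in Assumptions 3 and 4 is automatic when the functions in $H^i$ are analytic on $\mathcal X$, because the coordinates of $b_{(i,x)}$ are such functions of $x$.

**Problem 1.** Find all consistent linear fusion centers satisfying Assumption 2 or 3.

**Problem 2.** Find all pairs $(f,F)$ satisfying Assumption 4 for which every parameter is stable.

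## 3. Abstraction of the Algorithm

### 3.1 Relaxed Trajectories

Fix $\theta^*$. The *elementary flow* of a site $s$ is the flow of
$$Y_s(\theta)=\big(f(\theta^*,s)-f(\theta,s)\big)\,b_s(\theta).$$
A *relaxed trajectory* is a solution, on a compact time interval, of
$$\dot\theta=\sum_k\mu_k(t)\,Y_{s_k(t)}(\theta).$$
The sum is finite, and the rates $\mu_k\ge0$ and sites $s_k$ are piecewise continuous.

We use two standard consequences of Gronwall's inequality.

1. A relaxed trajectory is a uniform limit of trajectories obtained by composing elementary flows. Freeze the coefficients on short intervals and apply the summands one after another.
2. A finite composition of elementary flows is approximated arbitrarily well by the algorithm started late enough. Present one site repeatedly while the other agent is idle. By (1), this is an Euler scheme with vanishing, nonsummable steps.

Together they give the following lemma.

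**Lemma 3.1.** *If $\theta^*$ is stable, then for every $\epsilon>0$ there is $\delta>0$ such that every uniform limit of relaxed trajectories starting within $\delta$ of $\theta^*$ stays within $\epsilon$ of $\theta^*$.*

### 3.2 Estimation Operators for Linear Fusion Centers

On the error $e=f-f^*\in V$, the elementary flow acts by
$$E_s(t)=I-\frac{1-\exp(-tG(s,s))}{G(s,s)}\,b_s\delta_s ,\qquad t\ge0.$$
For finite $Z\subset\mathcal S$, let $V_Z=\operatorname{span}\{b_s:s\in Z\}$ and $G_Z=(G(z,s))_{z,s\in Z}$. We call $G$ *expanding* if, for some $Z$, a finite product of operators $E_s(t)$ with $s\in Z$ has spectral radius greater than one on $V_Z$. Enlarging $Z$ only adds the eigenvalue $1$.

The spectral radius is continuous, so the first approximation above gives a criterion.

**(E)** If a relaxed error trajectory in $V_Z$, with sites in $Z$, satisfies $e(T)=\Lambda e(0)\neq0$ for some $\Lambda>1$, then $G$ is expanding.

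**Lemma 3.2.** *If $G$ is expanding, there are $f^*\in V$, $c>0$ and an exact data sequence on finitely many sites such that, from $f_0=0$,*
$$\|f_n-f^*\|_\infty\ge c\exp\Big(c\sum_{k\le n}1/\varrho_k\Big).\tag{2}$$

*Proof.* Let $T$ be an expanding product. Split $V_Z=V^+\oplus V^-$ into the spectral subspaces for the eigenvalues of maximal modulus and for the others. In adapted norms, $\|Tv\|\ge a\|v\|$ on $V^+$ and $\|Tv\|\le a'\|v\|$ on $V^-$, with $a>\max(1,a')$. Every operator close enough to $T$ preserves the cone $\|v^-\|\le\|v^+\|$. On this cone it multiplies $\|v^+\|$ by at least $(1+a)/2$.

Take $0\ne f^*\in V^+$. Keep both agents idle until the steps are small, then run consecutive blocks that approximate $T$. Each block contributes a bounded amount to $\sum1/\varrho_k$, and its partial products have uniformly bounded inverses. This gives (2). ∎

## 4. Consistency of Linear Fusion Centers

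### 4.1 Construction of a Growing Trajectory

**Definition 3.** Distinct sites $s_1,\dots,s_\ell$ are *adjustable* if the following holds for all $\sigma_j>0$ and all connected open neighbourhoods $O_j\ni s_j$. There is $h\in V$ with $h(O_j)\supset[-\sigma_j,\sigma_j]$ for all $j$ and
$$h\in\operatorname{span}\Big\{b_s:s\in\bigcup_jO^h_j\Big\},\qquad O_j^h=\{s\in O_j:|h(s)|\le\sigma_j\}.$$

**Lemma 4.1.** *Let $s_1,\dots,s_\ell$ be adjustable and let $A_{jk}=G(s_j,s_k)$. Suppose that some $\zeta\in\mathbb C^\ell$ satisfies*
$$\operatorname{Im}\big(\bar\zeta_j(A\zeta)_j\big)<0\quad\text{for all }j.\tag{3}$$
*Then $G$ is expanding.*

*Proof.* We construct a periodic trajectory with strict sign conditions and then perturb it outward.

Write $(A\zeta)_j=(a_j-\mathrm i\beta_j)\zeta_j$, with $a_j$ real and $\beta_j>0$. Put $r_j=|\zeta_j|$ and $q_j(t)=\operatorname{Re}(\zeta_j\exp(\mathrm it))$. Then $(Aq)_j=a_jq_j-\beta_j\dot q_j$. Choose
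$$|a_j|r_j<\sigma_j<r_j\sqrt{a_j^2+\beta_j^2}.$$
For small $\eta>0$, take connected neighbourhoods with $|G-A_{jk}|\le\eta$ on $O_j\times O_k$, and take $h$ from Definition 3. There are step functions $z_j:[-r_j,r_j]\to O^h_j$ with $|h(z_j(\tau))+a_j\tau|\le\eta$. Let $\tilde q_j$ be $q_j$ clipped at $\pm(1-\eta)r_j$, and define the $2\pi$-periodic path
$$e(t)=h+\sum_j\int_0^{\tilde q_j(t)}b_{z_j(\tau)}\,d\tau .$$
For $s\in O_j$,
$$e(t)(s)=h(s)+a_jq_j(t)-\beta_j\dot q_j(t)+O(\eta),$$
where the constant depends only on $A$ and $\zeta$. For small $\eta$ this has two consequences.

(a) While $\tilde q_j$ moves, $|\dot q_j|\ge r_j\sqrt\eta$ and $e(t)(z_j(q_j))=-\beta_j\dot q_j+O(\eta)$. Hence $\dot q_j\,e(t)(z_j(q_j))$ is negative and bounded away from zero.

(b) For every $s\in O^h_j$, the function $t\mapsto e(t)(s)$ takes both signs, since the amplitude of $(Aq)_j$ exceeds $\sigma_j$.

By adjustability, $e(0)=\sum_s\alpha_sb_s$, a finite sum over sites in $\bigcup_jO_j^h$ with $\alpha_s\ne0$. By (b), for each such $s$ there is a closed interval in $(0,2\pi)$ on which $\alpha_se(t)(s)<0$. Let $\chi_s$ increase linearly from $0$ to $1$ on that interval and be constant on either side. Put
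$$\hat e(t)=e(t)+\epsilon\sum_s\alpha_s\chi_s(t)\,b_s .$$

For small $\epsilon>0$ the strict sign conditions persist. Thus the derivative of $\hat e$ is a sum of terms $-\mu(t)\hat e(t)(s)b_s$ with bounded, piecewise continuous $\mu\ge0$, on finitely many sites. So $\hat e$ is a nonzero relaxed trajectory, and $\hat e(0)\neq0$ because its equation is linear. Since $\hat e(2\pi)=(1+\epsilon)\hat e(0)$, criterion (E) applies. ∎

### 4.2 Symmetry of the Update Kernel

**Lemma 4.2.** *Suppose that $G$ is not expanding. Under Assumption 2, every tuple of distinct sites is adjustable. Under Assumption 3, every pair or triple of distinct sites that involves both agents is adjustable.*

*Proof.* Under Assumption 2, choose successively two sites in each $O_j$ so that all the $b_s$ are independent and all the $\delta_s|_V$ are independent. At each step the first requirement defines a nonempty open set, in which the second can be met. By Proposition A.1, the resulting matrix $G_Z$ is invertible. Hence some $h\in V_Z$ takes the values $-\sigma_j$ and $\sigma_j$ at the two sites in $O_j$. Connectedness gives the intermediate values.

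Under Assumption 3, the evaluations on any nonempty open set span $V^*$. Choose $z_j\in O_j$ with independent evaluations. Since $\ell<\dim V$, some nonzero $h_0\in V$ vanishes at all $z_j$. Choose $z_j'\in O_j$ with $h_0(z'_j)\ne0$, and $h_1\in V$ with $h_1(z_j)=-h_0(z_j')$.

For small $\epsilon>0$, the function $h_0+\epsilon h_1$ takes both signs on every $O_j$. Let $h$ be a large multiple of it. Each $O_j^h$ contains a nonempty open set, and both agents occur. So the corresponding $b_s$ span $V$. ∎

**Proposition 4.3.** *Under Assumption 2 or 3, if $G$ is not expanding, then*
$$G(z,s)=K(z,s)\,w(s),\tag{4}$$
*where $w>0$ is continuous on $\mathcal S$ and $K$ is a continuous, symmetric, positive semidefinite kernel on $\mathcal X^1\cup\mathcal X^2$.*

*Proof.* Call a cyclic sequence of sites *balanced* if $\prod_jG(s_j,s_{j+1})=\prod_jG(s_{j+1},s_j)$. We first show that
$$G(s,s')G(s',s)\ge0\ \text{ for all }s,s',\ \text{ and every cycle is balanced.}\tag{5}$$

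Under Assumption 2, a failure of (5) gives sites satisfying (3), by Proposition A.2. Lemmas 4.1 and 4.2 then give a contradiction.

Under Assumption 3, the same argument gives (5) for pairs and triples that involve both agents. Tuples with all $G(s_j,s_k)\neq0$ are open and dense, because every $b_s$ has a nowhere dense zero set. On such tuples put $\rho(s,s')=G(s,s')/G(s',s)$. If $s,s'$ belong to one agent and $o$ to the other, then
$$\rho(s,s')=\rho(s,o)/\rho(s',o)>0 .$$
By continuity, (5) therefore holds for all pairs and triples. Triangulation gives it for a dense set of longer cycles, and continuity gives it for all cycles. Moreover, $G$ is irreducible, since $G(s,z)G(z,s')\ne0$ for a suitable $z$ near $s$.

In both cases, an edge with $G(s,s')\ne0$ lies on a cycle with nonzero product. So (5) gives $G(s',s)\ne0$ and $\rho(s,s')>0$. Define $w(s)$ as the product of $\rho$ along a chain from a fixed site to $s$. Balance makes this independent of the chain. The function $w$ is continuous, since $w(s')=w(s)\rho(s,s')$ for $s'$ near $s$.

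The kernel $K(z,s)=G(z,s)/w(s)$ is symmetric. It does not depend on the agent label of $z$, so it does not depend on that of $s$.

If $K$ were not positive semidefinite, some $G_Z$ would have a real eigenvector $\alpha$ with eigenvalue $-\lambda<0$. Then $\exp(\lambda t)\sum_s\alpha_sb_s$ would be a relaxed trajectory with all rates equal to one, contrary to (E). ∎

### 4.3 Main Result for Linear Fusion Centers

**Theorem 4.4.** *Let a linear fusion center satisfy Assumption 1, and Assumption 2 or 3. It is consistent if and only if its update kernel has the form (4).*

*If (4) holds and $f_0-f^*$ lies in the RKHS $H_K$ of $K$, then for every exact data sequence $\|f_n-f^*\|_{H_K}$ is eventually nonincreasing and $\sum_{n,i}\gamma_n^i(\Delta_n^i)^2<\infty$.*

*If (4) fails, then for some $f^*\in V$ an exact data sequence on finitely many sites produces the divergence (2).*

*Proof.* If (4) fails, apply Proposition 4.3 and Lemma 3.2. A sequence satisfying (2) has no convergent subsequence.

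If (4) holds, then $V\subset H_K$, and the errors satisfy
$$e_n=e_{n-1}-\sum_i\gamma_n^iw(s^i_n)\,e_{n-1}(s^i_n)\,K(\cdot,s^i_n).$$
The reproducing property gives
$$\|e_n\|_{H_K}^2\le\|e_{n-1}\|_{H_K}^2-2\sum_i\gamma^i_nw(s_n^i)\big(1-\gamma^i_nG(s^i_n,s^i_n)\big)(\Delta^i_n)^2 .$$
The steps vanish and $w$ is bounded below, so monotonicity and summability follow. Bounded subsets of $H_K$ are relatively compact in the uniform norm by the Arzelà–Ascoli theorem. ∎

## 5. Stability of Smooth Fusion Centers

In Subsections 5.1–5.3, Assumption 4 holds and every parameter is stable. We construct a metric, then a connection for which all level sets of the model are totally geodesic, and finally flat coordinates.

### 5.1 A Common Metric

**Lemma 5.1.** *There are a smooth Riemannian metric $g$ on $\Theta$ and a continuous $w>0$ such that $b_s(\theta)=w(\theta,s)\operatorname{grad}_gf_s(\theta)$.*

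*Proof.* Fix $\theta^*$ and identify $v\in\mathbb R^m$ with the analytic function $x\mapsto df_x(\theta^*)v$. Then $G_{\theta^*}$ satisfies Assumption 3.

A composition of elementary flows fixes $\theta^*$, and its derivative there is the corresponding product $T$ of operators $E_s(t)$. Near $\theta^*$, it sends $\theta^*+v$ to $\theta^*+T'v$, with $T'$ close to $T$. If $T$ were expanding, the cone argument of Lemma 3.2 would contradict Lemma 3.1.

Thus Proposition 4.3 applies. The RKHS of its kernel is our copy of $\mathbb R^m$, and its inner product $g_{\theta^*}$ satisfies $g_{\theta^*}(b_s,\cdot)=w\,df_s$.

For smoothness, choose locally sites $s_1,\dots,s_m$ such that the $b_{s_j}(\theta)$ form a basis and all $G_\theta(s_j,s_k)$ are nonzero. The ratios
$$w(\theta,s_j)/w(\theta,s_1)=G_\theta(s_1,s_j)/G_\theta(s_j,s_1)$$
are smooth and determine $g_\theta$ up to a positive factor. Normalize by $\det g_\theta=1$. Then $w=g(b_s,b_s)/G_\theta(s,s)$ is continuous. ∎

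### 5.2 Integrability of the Reversible Directions

Fix the true parameter $p$. Let $\phi_x$ and $Q_x$ be the first and second derivatives of $f_x$ at $p$. Fix an open ball $\mathcal B\subset\mathcal X^1$.

A *test curve* is an analytic map $x:\mathbb R\to\mathcal B$ along which the $\phi_{x(t)}$ span $(\mathbb R^m)^*$. Every finite subset of $\mathcal B$ lies on a test curve. To see this, add $m$ points with independent $\phi_x$, identify $\mathcal B$ analytically with $\mathbb R^d$, and interpolate by polynomials.

Fix a test curve. Abbreviate $f_t,\phi_t,Q_t$, put $X_t=\operatorname{grad}_gf_t$, and denote $\partial_t$ by a prime. The Wronskian of the components of $\phi_t$ is not identically zero. Choose a short open interval $I$ around a point where it is nonzero. Rolle's theorem and compactness of the unit sphere give the following property.

**(Z)** For $v\neq0$, the function $t\mapsto\phi_t(v)$ has at most $m-1$ zeros in $I$, counted with multiplicity.

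Shrink $I$ so that also $g_p(X_t,X_\tau)>0$ for $t,\tau\in I$. Choose a $g_p$-unit vector $v_0$ for which $\phi_t(v_0)$ has $m-1$ distinct zeros in $I$. By (Z), these zeros are simple and the corresponding covectors are independent.

Write $\theta=p+rv$, with $v$ a unit vector near $v_0$, and put $e(t)=f_t(\theta)-f_t(p)$. The quotient $e/r$ extends smoothly to $r=0$, with value $\phi_t(v)$. So it has simple zeros $t_j(r,v)$, $j=1,\dots,m-1$, that are smooth up to $r=0$. Define the smooth vector $\nu(r,v)$ by
$$df_{t_j}(\theta)\,\nu=0\ \text{ for all }j,\qquad g_p(\nu,v)=1 .$$
Then $\nu(0,v)=v$. For $r>0$, the kernel of the one-form $\omega=g(\nu,\cdot)$ is spanned by the fields $\hat X_j(\theta)=X_{t_j(\theta)}(\theta)$.

**Lemma 5.2.** *For every $N$, we have $d\omega(u,u')=O(r^N)|u||u'|$ for $u,u'\in\ker\omega$, as $r\to0$.*

*Proof.* First, every piecewise smooth path tangent to $\ker\omega$ is a uniform limit of relaxed trajectories. Its velocity is a nonnegative combination of the fields $\pm\hat X_j$. The residual $-e(t)$ changes sign at $t_j$. In each field, replace $t_j(\theta)$ by $t_j(\theta)+\epsilon$ or $t_j(\theta)-\epsilon$, so that the residual has the required sign. By Lemma 5.1, the modified equation defines a relaxed trajectory. It converges to the given path as $\epsilon\to0$.

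Take local coordinates $\sigma_a$ on the unit sphere. Then $\ker\omega$ is spanned by
$$W_a=\partial_a+\beta_a\partial_r,\qquad \beta_a=-r\,g(\nu,\partial_av)/g(\nu,v).$$
We have $[W_a,W_b]=\kappa_{ab}\partial_r$, with $\kappa_{ab}$ smooth up to $r=0$. The vectors $W_a/r$ form a uniformly nondegenerate frame of $\ker\omega$, and $d\omega(W_a,W_b)=-\kappa_{ab}\,g(\nu,v)$. It therefore suffices to show that each $\kappa_{ab}$ vanishes to infinite order at $r=0$.

Suppose not, and consider its first Taylor coefficient in $r$ that is not identically zero. Over some small square in the $(\sigma_a,\sigma_b)$-plane, $\kappa_{ab}$ has a constant strict sign for all small $r>0$.

Transport the radius from one corner along $W_a$ and then along $W_b$. This defines a new radial coordinate $\rho$ over the square, comparable to $r$. In these coordinates, $W_b=\partial_b$ and $W_a=\partial_a+\tilde\beta\partial_\rho$, where $\tilde\beta=O(\rho)$ vanishes over the bottom edge. Since $[W_a,W_b]=-(\partial_b\tilde\beta)\partial_\rho$, the function $\tilde\beta$ has a constant strict sign over the top edge.

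Hence one orientation of the boundary of the square, lifted to $\ker\omega$, strictly increases every radius in some interval $(0,r_0]$. The return map is continuous and has no fixed point there. Repeating the loop carries any initial radius, however small, beyond $r_0$. This contradicts Lemma 3.1. ∎

### 5.3 Straightening the Level Sets

Let $\Gamma(v)$ be smooth, $\mathbb R^m$-valued and homogeneous of degree two. Euler's identity gives
$$\sum_b\partial_b(\Gamma^av^b-\Gamma^bv^a)=(m+1)\Gamma^a-(\operatorname{div}\Gamma)\,v^a .\tag{6}$$

**Lemma 5.3.** *There are symmetric bilinear maps $\Gamma_p:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$, smooth in $p$, such that for all $x\in\mathcal X$ and $u,u'\in\mathbb R^m$,*
$$Q_x(v,v)=\phi_x\big(\Gamma_p(v,v)\big)\qquad\text{for }v=\phi_x(u)u'-\phi_x(u')u .\tag{7}$$

If $\phi_x\ne0$, the vectors $v$ in (7) fill $\ker\phi_x$.

*Proof. Step 1: the leading term of Lemma 5.2.* Write $\nu=v-\frac r2\Gamma(v)+O(r^2)$, and extend $\Gamma$ homogeneously of degree two. Expansion about $\theta$ gives
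$$e(t)/r=df_t(\theta)v-\tfrac r2Q_t(v,v)+O(r^2),$$
and this may be differentiated in $t$. Comparing with the definition of $\nu$, we obtain at the zeros $t_j=t_j(v)$ of $\phi_t(v)$
$$\phi_{t_j}(\Gamma(v))=Q_{t_j}(v,v).\tag{8}$$
The same expansions give
$$\frac{df'_{t_j}(\theta)\nu}{e'(t_j)}=\frac1r+\frac{\lambda_j(v)}2+O(r),\qquad 
\lambda_j(v)=\frac{Q'_{t_j}(v,v)-\phi'_{t_j}(\Gamma(v))}{\phi'_{t_j}(v)} .$$

Differentiating $e(t_k(\theta))=0$ gives $\hat X_j(t_k)=-g(X_{t_j},X_{t_k})/e'(t_k)$. Therefore
$$\omega([\hat X_j,\hat X_k])=g\big(\nu,[X_{t_j},X_{t_k}]\big)+g(X_{t_j},X_{t_k})\Big(\frac{df'_{t_j}\nu}{e'(t_j)}-\frac{df'_{t_k}\nu}{e'(t_k)}\Big),$$
where the bracket on the right is taken with $t_j,t_k$ frozen. The left side tends to zero by Lemma 5.2. Hence
$$\lambda_j(v)-\lambda_k(v)=L_{t_j,t_k}(v),\qquad L_{t,\tau}(v)=-\frac{2g_p(v,[X_t,X_\tau])}{g_p(X_t,X_\tau)} .\tag{9}$$
Note that $L_{t,\tau}$ is linear in $v$.

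*Step 2: $\Gamma$ is quadratic modulo $v$ on each hyperplane.* Fix $k$ and a hyperplane $\Pi=\ker\phi_\tau$, on which $t_k(v)=\tau$ near $v_0$. On this part of $\Pi$, put $\tilde\Gamma(v)=\Gamma(v)+\lambda_k(v)v$ and
$$M(t,v)=\phi_t(\tilde\Gamma(v))-Q_t(v,v)+\phi_t(v)L_{t,\tau}(v).$$
By (8) and (9), both $M$ and $\partial_tM$ vanish at $t=t_j(v)$, for every $j$. Differentiating $M(t_j(v),v)=0$ along $\Pi$ shows that $D_vM$ vanishes there as well.

Now fix $v\in\Pi$, take $u_1,u_2,u_3\in\Pi$, and let $A=D^3\tilde\Gamma(v)(u_1,u_2,u_3)$. For $t=t_j(v)$, the identities $D_vM=0$ and $\partial_tM=0$ hold near $v$ on $\Pi\cap\ker\phi_t$. We may differentiate them along this subspace. The last two terms of $M$ are quadratic in $v$, so we obtain:

- $\phi_{t_j}(A)=0$ if at least two of $u_1,u_2,u_3$ lie in $\ker\phi_{t_j}$;
- $\phi'_{t_j}(A)=0$ if all three do.

Choose a basis of $\Pi$ consisting of $v$ and vectors $v_a$, $a\ne k$, with $\phi_{t_j}(v_a)$ equal to $1$ for $j=a$ and $0$ otherwise. Take $u_1,u_2,u_3$ from this basis. If $v_j$ occurs $n_j$ times, with $n_k=0$, then $t\mapsto\phi_t(A)$ vanishes at $t_j$ to order at least $2-n_j$. The total multiplicity is at least $2(m-1)-3\ge m$. By (Z), $A=0$. Thus $\tilde\Gamma$ is locally a quadratic polynomial on $\Pi$.

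*Step 3: gluing the hyperplanes.* Put $P(v)=\Gamma(v)\wedge v$. By Step 2, $P$ is locally cubic on each of the $m-1$ hyperplanes through $v$. The quartic form $u\mapsto D^4P(v)(u,u,u,u)$ thus vanishes on $m-1\ge5$ distinct hyperplanes, so it is zero. Hence $P$ is a cubic polynomial near $v_0$.

By (6), $\Gamma(v)$ agrees modulo $v$ with a homogeneous quadratic polynomial. By (8), this polynomial satisfies (7) for an interval of points on the test curve. By analyticity, it satisfies (7) on the whole curve.

*Step 4: all inputs, and smoothness.* For each $x$, condition (7) is a system of affine equations on a finite dimensional space. The systems for any finitely many $x\in\mathcal B$ have a common solution, since those points lie on a test curve. So there is a common solution for all $x\in\mathcal B$. By analyticity it solves (7) for all $x\in\mathcal X$.

The difference of two solutions, evaluated at $(v,v)$, is parallel to $v$ for $v$ near $v_0$. By (6), it has the form $a(v)v$ with $a$ linear. Adding such a term preserves (7), so there is exactly one solution with zero divergence. It is the unique solution of a linear system whose coefficients are smooth in $p$, and is therefore smooth in $p$. ∎

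Let $\nabla$ be the torsion-free connection with Christoffel symbols $\Gamma_p$. For $x\in\mathcal X^1\cup\mathcal X^2$, Assumption 1 gives $df_x\ne0$. By (7), the symmetric form $\nabla df_x$ vanishes on $\ker df_x$. Hence
$$\nabla df_x(v,v)=a_x(v)\,df_x(v)\tag{10}$$
for smooth one-forms $a_x$. Along a geodesic $c$, the function $h=f_x\circ c$ satisfies $\ddot h=a_x(\dot c)\dot h$. So $\dot h$ vanishes either everywhere or nowhere.

**Lemma 5.4.** *Let $\nabla$ be any torsion-free connection satisfying (10), and let $R$ be its curvature. Put*
$$C(u,u',v)=(\nabla_ug)(u',v)-(\nabla_{u'}g)(u,v).$$
*At every point:*

*(a) $C(u,u',v)=0$ whenever $u,u'\perp v$;*

*(b) $R(u,v)v\in\operatorname{span}\{u,v\}$ for all $u,v$.*

*Proof.* Let $\mathcal E(\theta)$ be the final velocity of the short geodesic from $p$ to $\theta$, parametrized by $[0,1]$. If $f_x(\theta)=f_x(p)$, then Rolle's theorem and the preceding observation give $df_x(\mathcal E)=0$. So $\mathcal E$ is parallel to $\nu$, and $\mathcal E=rv+O(r^2)$. For bounded $u,u'\perp\mathcal E$, Lemma 5.2 gives
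$$C(u,u',\mathcal E)+g(\nabla_u\mathcal E,u')-g(\nabla_{u'}\mathcal E,u)=O(r^N).\tag{11}$$
The Jacobi equation gives the standard expansion
$$\nabla_u\mathcal E=u-\tfrac13R(u,\mathcal E)\mathcal E+O(r^3).$$

The term of order $r$ in (11) proves (a) at $p$ for $v$ near $v_0$. Replacing $u$ by $g(v,v)u-g(u,v)v$, and likewise $u'$, turns this into a polynomial identity in $v$. Hence (a) holds for all $v$, and at every point because $p$ was arbitrary.

The first term of (11) therefore vanishes identically. The term of order $r^2$ shows that $g(R(u,v)v,u')$ is symmetric in $u,u'\in v^\perp$. Let $J$ be the self-adjoint operator on $v^\perp$ that it defines.

By (10), covariant derivatives of fields tangent to a level set of $f_{t_j}$, taken along that level set, remain tangent. Thus $R(u,v)v\in\ker\phi_{t_j}$ when $u\in\ker\phi_{t_j}$. It follows that each $X_{t_j}$ is an eigenvector of $J$. These eigenvectors span $v^\perp$, and no two are orthogonal. Hence $J$ is scalar.

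So $R(u,v)v\wedge u\wedge v=0$ for $v$ near $v_0$. This polynomial identity extends to all $v$, which proves (b). ∎

### 5.4 Main Result for Smooth Fusion Centers

**Theorem 5.5.** *Let a smooth fusion center satisfy Assumptions 1 and 4. Every parameter is stable if and only if every point of $\Theta$ has a smooth chart $\xi$, with convex image, in which the following hold.*

*(i) For each $x\in\mathcal X^1\cup\mathcal X^2$ and each value $y$ taken by $f_x$ on the chart, there are $\Phi(x,y)\in\mathbb R^m\setminus\{0\}$ and $c(x,y)\in\mathbb R$ such that*
$$f(\theta,x)=y\iff\Phi(x,y)^T\xi(\theta)=c(x,y).$$

*(ii) There are a smooth function $\psi$ with positive definite Hessian and a function $w>0$ such that, for all sites $s$,*
$$b_s(\xi)=w(\xi,s)\,\big(D^2\psi(\xi)\big)^{-1}\,df_s(\xi).$$

*Proof. Necessity.* By Lemma 5.4(b) and Proposition A.3, there are local charts, which we take convex, in which the geodesics of $\nabla$ are straight lines. In such a chart $\Gamma(v,v)$ is parallel to $v$. So the flat connection of the chart also satisfies (10). Along any segment, the derivative of $f_x$ vanishes everywhere or nowhere. Therefore
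$$f_x(\xi)=f_x(\xi_0)\iff df_x(\xi_0)(\xi-\xi_0)=0,$$
which is (i).

Apply Lemma 5.4(a) to the flat connection. Define the skew bilinear map $B$ by $g(B(u,u'),\cdot)=C(u,u',\cdot)$. Then $B(u,u')\in\operatorname{span}\{u,u'\}$. On $\mathbb R^m/\mathbb Ru$, every nonzero vector is an eigenvector of $B(u,\cdot)$. So this map is the scalar $\alpha(u)=\operatorname{tr}B(u,\cdot)/(m-1)$. By skew symmetry, $B(u,u')=\alpha(u)u'-\alpha(u')u$. In coordinates,
$$\partial_ag_{bc}-\partial_bg_{ac}=\alpha_ag_{bc}-\alpha_bg_{ac}.$$

The coframe $\vartheta_c=\sum_bg_{bc}\,d\xi^b$ thus satisfies $d\vartheta_c=\alpha\wedge\vartheta_c$. Differentiating gives $d\alpha\wedge\vartheta_c=0$ for all $c$. As $m\ge3$, this forces $d\alpha=0$. Write $\alpha=d\chi$. The forms $\exp(-\chi)\vartheta_c$ are closed, so $\exp(-\chi)g_{bc}=\partial_b\eta_c$ for some functions $\eta_c$. Symmetry of $g$ gives $\eta_c=\partial_c\psi$. Lemma 5.1 now yields (ii).

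*Sufficiency.* Let $\xi^*$ be the true parameter, and consider the Bregman divergence
$$\mathcal L(\xi)=\psi(\xi^*)-\psi(\xi)-d\psi(\xi)(\xi^*-\xi).$$
It is comparable to $|\xi-\xi^*|^2$ near $\xi^*$. By (ii), $d\mathcal L(b_s)=w\,df_s(\xi)(\xi-\xi^*)$. Also $w=D^2\psi(b_s,b_s)/G_\theta(s,s)$ is bounded below near $\xi^*$.

By (i), the flat connection satisfies (10), with $a_s$ locally bounded uniformly in $s$. Along the segment from $\xi^*$ to $\xi$, the derivative of $f_s$ thus changes by a factor $\exp O(|\xi-\xi^*|)$. Hence, near $\xi^*$,
$$df_s(\xi)(\xi-\xi^*)=\kappa\,\big(f_s(\xi)-f_s(\xi^*)\big)\quad\text{for some }\kappa\in[\tfrac12,2].$$
By (1), there are constants $c_1,c_2>0$ such that
$$\mathcal L(\xi_n)-\mathcal L(\xi_{n-1})\le-\sum_i\gamma^i_n(c_1-c_2\gamma^i_n)(\Delta^i_n)^2 .$$
For large $n$ the right side is nonpositive, and the steps are uniformly small. Small sublevel sets of $\mathcal L$ are therefore invariant, which proves stability. ∎

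Applying the theorem to open subsets of $\Theta$ gives the following.

**Corollary 5.6.** *Suppose that no nonempty open subset of $\Theta$ has a chart with property (i). Then every smooth fusion center satisfying Assumptions 1 and 4 has a dense set of unstable parameters.*

**Remark 2.** The proofs use the architecture only through (1). They therefore apply, under the same assumptions, to a single learner
$$\theta_n=\theta_{n-1}+\gamma_n\big(y_n-f(\theta_{n-1},x_n)\big)\,b(\theta_{n-1},x_n)$$
with smooth $b$ and positive, vanishing, nonsummable steps. This includes stochastic gradient and natural gradient descent.

## 6. Examples

**Two bandwidths.** Let $K^i(z,x)=\exp(-|z-x|^2/\sigma_i^2)$, and let the center add the two corrections. Assumption 2 holds, since $G>0$ and Gaussian kernel matrices at distinct points are invertible. In (4), symmetry of $K^i$ makes $w$ constant on each domain. Then $K^1/K^2$ must be constant on $\mathcal X^1\times\mathcal X^2$. The scheme is therefore consistent if and only if $\sigma_1=\sigma_2$. Any mismatch allows divergence, however small it is and however far apart the domains are.

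**The features of [1].** Let $H^1=\operatorname{span}\{1,x,x^2\}$ and $H^2=\operatorname{span}\{\exp(x),\exp(-x)\}$. Consider any linear center satisfying Assumption 1 with $V=H^1+H^2$. Assumption 3 holds. Under (4), the corrections of Agent 1 alone would span the five dimensional space $V$. This is impossible, so every such center diverges on some exact data sequence.

**Learned features.** Let
$$f(\theta,x)=\sum_{j=1}^kc_j\tau_j,\qquad\tau_j=\tanh(a_j^Tx+\beta_j),\qquad k\ge2 ,$$
with all $m=k(d+2)\ge6$ parameters trained. Every nonempty open set contains a parameter $p$ with all $c_j\neq0$ and with the $a_j$ linearly independent over $\mathbb Q$. At such a $p$, the functions $x_1,\dots,x_d,\tau_1,\dots,\tau_k$ are algebraically independent. Indeed, $\tau_j$ is a Möbius function of $\exp(2a_j^Tx)$, and distinct exponentials are independent over the polynomials.

The parameter derivatives are $\tau_j$, $c_j(1-\tau_j^2)$ and $c_jx_l(1-\tau_j^2)$. They are linearly independent and have degree at most two in $\tau$. Take $u=\partial_{\beta_1}$ and $u'=\partial_{\beta_2}$ in (7). The right side has degree at most six in $\tau$. The left side contains the term $2c_1^2c_2\tau_1^4\tau_2^3$, of degree seven. So (7) fails. By Lemma 5.3, every center satisfying Assumptions 1 and 4 for this model has a dense set of unstable parameters.

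**Stable nonlinear models.** Property (i) holds for generalized linear models $\sigma(\theta^T\varphi(x))$ with $\sigma'>0$. It also holds for rational models, since
$$y=\frac{\alpha^T\varphi(x)}{1+\beta^T\chi(x)}\iff\alpha^T\varphi(x)-y\,\beta^T\chi(x)=y$$
where the denominator is nonzero. Suppose that $\xi\mapsto f(\xi,\cdot)$ is smooth into both $H^i$. Then the rule $F_a=\xi_a+\sum_i\langle u^i,\partial_af\rangle_{H^i}$ has property (ii) with $\psi=|\xi|^2/2$.

**A dimension bound is needed.** Let $\mathcal X^i=[0,1]$ and $K^i(z,x)=1+z^3x^3$. Let $U^i$ fix constants and send $z^3$ to $z$. Then $G(z,x)=1+zx^3$ and $\dim V=2$. The cycle $(0,\frac12,1)$ is unbalanced, so (4) fails.

For $e(z)=e_0+e_1z$, the derivative of $e_0^4+e_1^4$ along $b_x$ is $4(e_0^3+x^3e_1^3)$. This has the sign of $e(x)$. So $e_0^4+e_1^4$ does not increase under a small single update, nor, by convexity, under two simultaneous ones. This center is consistent and stable, although it has no common kernel.

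## 7. Conclusion and Future Work

Within the classes considered, stability for all exact data sequences determines the algorithm to first order. A linear fusion center must give both agents one common kernel. A smooth fusion center must run mirror descent on a model that is locally a linear regression, possibly an implicit one.

Dimension three remains open for Theorem 4.4, and dimensions three to five for Theorem 5.5. Our destabilizing sequences are chosen adversarially and leave agents idle, so they do not show failure under independent, identically distributed inputs. Fusion centers with additional memory, such as recursive least squares, and models with redundant parameters are not covered. It is natural to ask whether a finite amount of memory can stabilize the learning of features.

## A. Appendix

### A.1 Interpolation

**Proposition A.1.** *Let $G$ be irreducible and not expanding, and let $Z$ be finite. If $\{b_s\}_{s\in Z}$ and $\{\delta_s|_V\}_{s\in Z}$ are both linearly independent, then $G_Z$ is invertible.*

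*Proof.* A *limit product* is a limit of products of operators $E_s(t)$ with sites in a fixed finite set. It has spectral radius at most one on every $V_{Z'}$ for which $Z'$ contains those sites. We show by induction that $G_Z$ is invertible and that the projection $P$ onto $\bigcap_{z\in Z}\ker\delta_z$ along $V_Z$ is a limit product. For $Z=\varnothing$, take $P=I$.

Add a site $s$. By independence, $u=Pb_s\neq0$ and $\pi=\delta_sP\neq0$. The number $\sigma=\pi(u)$ is the Schur complement of $G_Z$ in $G_{Z\cup\{s\}}$. We have $PE_s(t)P=P-c\,u\pi$, with $c>0$ as small as we wish.

Suppose that $\sigma\ne0$. The eigenvalue $1-c\sigma$ forces $\sigma>0$. For small $c$, the powers of $P-c\,u\pi$ converge to $P-u\pi/\sigma$, which is the next projection.

Suppose that $\sigma=0$. Then the $n$th power is $P-nc\,u\pi$. For any finite product $T$, the traces of $(P-nc\,u\pi)T$ on a fixed, sufficiently large $V_{Z'}$ are bounded in $n$. Hence $\pi(Tu)=0$. The span of these products contains every $b_{z_1}\delta_{z_1}\cdots b_{z_k}\delta_{z_k}$, so
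$$\pi(b_{z_1})\,G(z_1,z_2)\cdots G(z_{k-1},z_k)\,u(z_k)=0$$
for every chain. Choosing $z_1$ with $\pi(b_{z_1})\ne0$ and $z_k$ with $u(z_k)\ne0$ contradicts irreducibility. ∎

### A.2 Unbalanced Cycles

**Proposition A.2.** *A pair of sites with $G(s,s')G(s',s)<0$ admits a vector satisfying (3). So does an unbalanced cycle of minimal length, and in particular any unbalanced triple.*

*Proof.* For a pair, put $p=\operatorname{Im}(\bar\zeta_1\zeta_2)$. The quantities in (3) are $A_{12}p$ and $-A_{21}p$. A suitable sign of $p$ makes both negative.

A shortest unbalanced cycle has length $\ell\ge3$. Its sites are distinct, since otherwise it splits into two shorter cycles. After reversing it if necessary, its forward product is nonzero.

Suppose that $A_{jk}\ne0$ for nonadjacent $j,k$. This chord closes a shorter cycle with nonzero forward product. That cycle is balanced, so $A_{kj}\ne0$. Multiply the balance equations of the two cycles cut off by the chord and cancel $A_{jk}A_{kj}$. The original cycle is then balanced, a contradiction.

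Thus there are no chords. With $p_j=\operatorname{Im}(\bar\zeta_j\zeta_{j+1})$ and cyclic indices,
$$\operatorname{Im}\big(\bar\zeta_j(A\zeta)_j\big)=A_{j,j+1}p_j-A_{j,j-1}p_{j-1}.$$
This linear map of $p$ has determinant $\prod_jA_{j,j+1}-\prod_jA_{j+1,j}\neq0$. So some $p$ with nonzero entries makes every component negative.

To realize $p$, set $\zeta_1=1$ and choose $\zeta_2,\dots,\zeta_{\ell-1}$ successively. Each ranges over a real affine line missing $0$, so we may take $\zeta_{\ell-1}\notin\mathbb R$. The two remaining equations for $\zeta_\ell$ are then independent and can be solved. ∎

### A.3 Projective Flatness

We use Weyl's theorem [19]. A smooth torsion-free connection in dimension at least three has local charts in which its geodesics are straight lines if and only if its curvature has the form
$$R(u,u')v=P(u',v)u-P(u,v)u'-\big(P(u,u')-P(u',u)\big)v\tag{12}$$
for some bilinear form $P$ at each point.

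**Proposition A.3.** *If $m\ge3$ and $R(u,v)v\in\operatorname{span}\{u,v\}$ for all $u,v$, then such charts exist.*

*Proof.* On $\mathbb R^m/\mathbb Rv$, the map $R(\cdot,v)v$ is the scalar $\rho(v)=\operatorname{tr}(R(\cdot,v)v)/(m-1)$. The quadratic map $v\mapsto R(u,v)v-\rho(v)u$ is parallel to $v$. By (6), it equals $\tau(u,v)v$ with $\tau$ bilinear, and $\tau(v,v)=-\rho(v)$.

Choose $P$ with $2P(u,v)-P(v,u)=-\tau(u,v)$. The two sides of (12) then agree when $u'=v$. Their difference is skew in its first two and its last two arguments, so it is totally skew. It also satisfies the first Bianchi identity, and hence is zero. ∎

## References

[1] A. Raghavan, K. H. Johansson, Collaborative estimation of real valued function by two agents and a fusion center with knowledge exchange, arXiv:2407.05136 (2024).

[2] A. Raghavan, K. H. Johansson, Distributed learning and function fusion in reproducing kernel Hilbert space, arXiv:2401.03012 (2024).

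[3] B. Hassibi, A. H. Sayed, T. Kailath, $H^\infty$ optimality of the LMS algorithm, IEEE Trans. Signal Process. 44 (1996).

[4] N. Azizan, B. Hassibi, Stochastic gradient/mirror descent: minimax optimality and implicit regularization, ICLR (2019).

[5] I. Tyukin, D. Prokhorov, C. van Leeuwen, Adaptation and parameter estimation in systems with unstable target dynamics and nonlinear parametrization, IEEE Trans. Automat. Control 52 (2007).

[6] N. M. Boffi, J.-J. E. Slotine, Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction, Neural Comput. 33 (2021).

[7] A. Afonin, S. P. Karimireddy, Towards model-agnostic federated learning using knowledge distillation, ICLR (2022), arXiv:2110.15210.

[8] W. A. Sethares, Adaptive algorithms with nonlinear data and error functions, IEEE Trans. Signal Process. 40 (1992).

[9] M. Rupp, Adaptive filters: stable but divergent, EURASIP J. Adv. Signal Process. (2015), Article 104.

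[10] R. Dallinger, Stability of Coupled Adaptive Filters, dissertation, TU Wien (2016).

[11] M. Schliserman, G. Buzaglo, I. Evron, D. Soudry, Convergence of continual learning in homogeneous deep networks, arXiv:2606.30559 (2026).

[12] S. Ivanov, D. Mamaev, A. Nordskova, Local Blaschke–Kakutani ellipsoid characterization and Banach's isometric subspaces problem, arXiv:2311.12231 (2023).

[13] Z. Li, T. Wang, J. D. Lee, S. Arora, Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent, arXiv:2207.04036 (2022).

[14] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis, Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback, arXiv:2605.26373 (2026).

[15] Order-invariant online learning forces an exponential family, arXiv:2612.28764 (2026).

[16] L. Hurwicz, M. K. Richter, Ville axioms and consumer theory, Econometrica 47 (1979).

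[17] C. Carathéodory, Untersuchungen über die Grundlagen der Thermodynamik, Math. Ann. 67 (1909).

[18] M. Henmi, R. Kobayashi, Hooke's law in statistical manifolds and divergences, Nagoya Math. J. 159 (2000).

[19] H. Weyl, Zur Infinitesimalgeometrie: Einordnung der projektiven und der konformen Auffassung, Nachr. Ges. Wiss. Göttingen (1921).
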